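# A Short Proof of a Frequency Domain Bound on Riccati Equation Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton, Balzano, and Seiler recently bounded the change in the solution of the discrete algebraic Riccati equation (DARE) in terms of the peak gain of the nominal closed-loop resolvent. Their theorem concerns two stabilizable and detectable linear-quadratic regulator (LQR) problems that share a positive definite control weight and whose other data are sufficiently close. This letter gives a short proof under the same assumptions. We close both loops with the nominal optimal gain and drive them with one common input. A single small-gain estimate then bounds the perturbed solution from above and from below, with no appeal to continuity of the DARE solution and no estimate of the perturbed gain. The proof also halves the bound and gives an explicit range of validity.

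## I. Introduction

The solution of the discrete algebraic Riccati equation (DARE) determines both the optimal cost and the optimal gain of the linear-quadratic regulator (LQR). Plant models are rarely exact, so one needs to know how far this solution can move when the model changes.

Several methods address this question. Konstantinov, Petkov, and Christov [1] and Sun [2] treat the perturbed DARE as an operator equation. Mania, Tu, and Recht [3] develop this fixed-point method further; see [4] for a recent use. They also give a direct argument that compares trajectories, for controllable plants with positive definite costs. Simchowitz and Foster [5] differentiate the solution along a path of plants, again with positive definite costs.

Newton, Balzano, and Seiler [6, Theorem 4.3] obtain a bound for stabilizable and detectable problems in which stability is measured by the $\mathcal H_\infty$-norm of the nominal closed-loop resolvent. They bound the perturbed solution from above by applying the nominal gain to the perturbed plant. For the lower bound they exchange the two problems. The exchange is the expensive step: it needs estimates of the perturbed optimal gain and of its closed-loop resolvent, and the latter rests on the continuity theorem of [1]. It also leaves the admissible perturbation size implicit.

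In this letter, we prove their theorem without the exchange. We write the input of either plant as the nominal feedback plus a free signal $v$. On the nominal plant, $v$ incurs a quadratic penalty. This penalty absorbs the part of the model error that grows with $v$, so the size of the optimal $v$ for the perturbed plant never has to be estimated.

Section II fixes the setting. Section III compares the two plants under a common $v$, and Section IV deduces the theorem from two choices of $v$. Apart from the classical result that defines the DARE solutions, the only tools are completion of squares, Parseval's identity, and the Cauchy–Schwarz inequality.

## II. Problem Formulation

We write $|\cdot|$ for the Euclidean norm of a vector. The symbol $\|\cdot\|$ denotes the induced 2-norm of a matrix, and also the $\ell_2$-norm $\|x\|=(\sum_{k\ge0}|x_k|^2)^{1/2}$ of a sequence. A matrix is *Schur* if its eigenvalues lie in the open unit disk.

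An LQR problem with real data $(A,B,C,R)$ has the dynamics and performance output

$$
x_{k+1}=Ax_k+Bu_k,\qquad e_k=\begin{bmatrix}Cx_k\\ R^{1/2}u_k\end{bmatrix},\tag{1}
$$

and the cost $\|e\|^2$. The formulation in [6] includes process noise. We omit it, since it appears in neither the DARE nor the bound.

**Assumption 2.1.** $R\succ0$, $(A,B)$ is stabilizable, and $(C,A)$ is detectable.

The following textbook result defines the objects to be compared.

**Lemma 2.2** ([7, Section 6.4]). *Under Assumption 2.1, the DARE*

$$
P=A^\top PA+C^\top C-A^\top PB\,(R+B^\top PB)^{-1}B^\top PA\tag{2}
$$

*has exactly one solution $P\succeq0$. With $S:=R+B^\top PB$ and $K:=S^{-1}B^\top PA$, the matrix $A-BK$ is Schur.*

From now on, $(A_i,B_i,C_i,R)$, $i=1,2$, are two problems that satisfy Assumption 2.1, and $P_i,S_i,K_i$ are the associated matrices. The number $\epsilon>0$ satisfies

$$
\|A_2-A_1\|\le\epsilon,\qquad\|B_2-B_1\|\le\epsilon,\qquad\|C_2-C_1\|\le\epsilon.\tag{3}
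$$

The nominal closed loop and the peak gain of its resolvent are

$$
\hat A:=A_1-B_1K_1,\qquad
\hat C:=\begin{bmatrix}C_1\\-R^{1/2}K_1\end{bmatrix},\qquad
c:=\max_{|z|\ge1}\|(zI-\hat A)^{-1}\|.\tag{4}
$$

The constant $c$ is called $\hat c_{A1}$ in [6]. Lemma A.1 in the Appendix records that $c$ bounds the $\ell_2$ gain of the nominal loop and that $c\ge1$. We use three more constants, all determined by Problem 1:

$$
\kappa:=1+\|K_1\|,\qquad f:=2c\kappa\,(1+c\|\hat C\|),\qquad \mu:=(1+\|B_1\|)\,\|R^{-1/2}\|.\tag{5}
$$

## III. Perturbation Bounds on Trajectories

The DARE is tied to the output norm by the standard completion of squares.

**Lemma 3.1.** *Under Assumption 2.1, every trajectory of (1) with $x,u\in\ell_2$ satisfies*

$$
\|e\|^2=x_0^\top Px_0+\|S^{1/2}(u+Kx)\|^2 .
$$

*Proof.* Equation (2) reads $A^\top PA+C^\top C=P+K^\top SK$, and $B^\top PA=SK$. Expanding $x_{k+1}=Ax_k+Bu_k$ therefore gives

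$$
|e_k|^2+x_{k+1}^\top Px_{k+1}=x_k^\top Px_k+(u_k+Kx_k)^\top S\,(u_k+Kx_k).
$$

Sum over $k$ and use $x_k\to0$. ∎

Now take a unit vector $\xi$ and a signal $v\in\ell_2$. For $i=1,2$, let $(x^{(i)},u^{(i)},e^{(i)})$ be the trajectory of plant $i$ determined by

$$
x_0^{(i)}=\xi,\qquad u_k^{(i)}=-K_1x_k^{(i)}+v_k.\tag{6}
$$

Both plants use the same gain $K_1$ and the same signal $v$. The next lemma shows that their outputs stay close.

**Lemma 3.2.** *If $\epsilon c\kappa\le\frac12$, then for every unit vector $\xi$ and every $v\in\ell_2$, both trajectories (6) are in $\ell_2$ and*

$$
\|e^{(2)}-e^{(1)}\|\le\epsilon f\,\bigl(1+\mu\|R^{1/2}v\|\bigr).\tag{7}
$$

*Proof.* Write $A_2-B_2K_1=\hat A+D$, where $\|D\|\le\epsilon\kappa$. If $(\hat A+D)y=zy$ with $|z|\ge1$, then $|y|=|(zI-\hat A)^{-1}Dy|\le|y|/2$, so $y=0$. Thus $K_1$ stabilizes both plants, and $m_i:=\|x^{(i)}\|+\|u^{(i)}\|$ is finite for $i=1,2$.

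Since $x^{(1)}_{k+1}=\hat Ax^{(1)}_k+B_1v_k$, Lemma A.1 and $c\kappa\ge1$ give

$$
m_1\le\kappa\|x^{(1)}\|+\|v\|\le c\kappa\,(1+\|B_1\|\|v\|)+\|v\|\le c\kappa\,\bigl(1+\mu\|R^{1/2}v\|\bigr).\tag{8}
$$

The difference $\delta:=x^{(2)}-x^{(1)}$ satisfies $\delta_0=0$, $u^{(2)}-u^{(1)}=-K_1\delta$, and

$$
\delta_{k+1}=\hat A\delta_k+(A_2-A_1)x_k^{(2)}+(B_2-B_1)u_k^{(2)}.
$$

By Lemma A.1, $\|\delta\|\le c\epsilon m_2$. Hence $m_2\le m_1+\kappa\|\delta\|\le m_1+m_2/2$, that is, $m_2\le2m_1$. Finally,

$$
\|e^{(2)}-e^{(1)}\|\le\|\hat C\delta\|+\|(C_2-C_1)x^{(2)}\|\le\epsilon\,(1+c\|\hat C\|)\,m_2 .
$$

Together with $m_2\le 2m_1$ and (8), this is (7). ∎

## IV. Main Results

### A. The DARE Perturbation Bound

The bound of [6] is stated with the constants

$$
\begin{aligned}
\alpha&:=\|R^{-1}\|\,(\|B_1\|+1)(\|P_1\|+1)(\|A_1\|+1),\\
f_0&:=2c\,(1+\alpha)\bigl[1+8c+4c\,(\|C_1\|+\|R^{1/2}\|\alpha)\bigr].
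\end{aligned}
$$

Theorem 4.3 of [6] asserts that inequality (10) below holds for all $\epsilon$ less than some $\epsilon_0<1$. We prove it with a specific $\epsilon_0$.

**Theorem 4.1.** *Let $(A_i,B_i,C_i,R)$, $i=1,2$, satisfy Assumption 2.1 and (3). Define*

$$
\epsilon_0:=\frac{1}{f\,\max\bigl\{1,\ \mu,\ \mu^2\sqrt{\|P_1\|}\bigr\}} .
$$

*Then $\epsilon_0\le\frac12$ and $4f\le f_0$. If $\epsilon\le\epsilon_0$, then*

$$
\|P_2-P_1\|\le\Bigl[2\sqrt{\|P_1\|}+2\epsilon f\Bigr]\,2\epsilon f,\tag{9}
$$

*and in particular*

$$
\|P_2-P_1\|\le\Bigl[2\sqrt{\|P_1\|+1}+\epsilon f_0\Bigr]\,\epsilon f_0.\tag{10}
$$

*Proof.* Since $f\ge2c\kappa\ge2$, we have $\epsilon_0\le\frac12$. For $\epsilon\le\epsilon_0$ we also have $\epsilon c\kappa\le\frac12$, so Lemma 3.2 applies. Fix a unit vector $\xi$, and put $p_i:=\sqrt{\xi^\top P_i\xi}$ and $\theta:=\epsilon f\mu$. The definition of $\epsilon_0$ gives

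$$
\theta\le1,\qquad\theta^2p_1\le\epsilon f.\tag{11}
$$

*Upper bound.* Take $v=0$. Lemma 3.1 gives $\|e^{(1)}\|=p_1$ and $\|e^{(2)}\|\ge p_2$. By (7), $p_2-p_1\le\epsilon f$.

*Lower bound.* Take $v_k=(K_1-K_2)(A_2-B_2K_2)^k\xi$, which is in $\ell_2$ by Lemma 2.2, and put $s:=\|R^{1/2}v\|$. With this signal, (6) produces the optimal trajectory of plant 2, namely $x_k^{(2)}=(A_2-B_2K_2)^k\xi$ and $u^{(2)}=-K_2x^{(2)}$. Lemma 3.1 and $S_1\succeq R$ give

$$
\|e^{(2)}\|=p_2,\qquad\|e^{(1)}\|^2\ge p_1^2+s^2 .
$$

By (11), the vector $(1-\theta^2,\theta)$ has length at most one. The Cauchy–Schwarz inequality and (7) now yield

$$
(1-\theta^2)\,p_1+\theta s\ \le\ \sqrt{p_1^2+s^2}\ \le\ \|e^{(1)}\|\ \le\ p_2+\epsilon f+\theta s.\tag{12}
$$

The unknown term $\theta s$ cancels, leaving $p_1-p_2\le\epsilon f+\theta^2p_1\le2\epsilon f$.

The two bounds show that $|p_2-p_1|\le2\epsilon f$, and so

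$$
|\xi^\top(P_2-P_1)\xi|=(p_1+p_2)\,|p_2-p_1|\le(2p_1+2\epsilon f)\,2\epsilon f .
$$

Since $P_2-P_1$ is symmetric, maximizing over $\xi$ proves (9).

*Constants.* From $S_1\succeq R$ we get $\|K_1\|\le\|R^{-1}\|\|B_1\|\|P_1\|\|A_1\|\le\alpha$. Hence $\kappa\le1+\alpha$ and $\|\hat C\|\le\|C_1\|+\|R^{1/2}\|\alpha$. As $1+8c\ge4$, it follows that $f_0\ge2c\kappa\,(4+4c\|\hat C\|)=4f$. Thus (9) implies (10). ∎

Because $2f\le f_0/2$, the right side of (9) is at most half that of (10). The radius $\epsilon_0$ depends on Problem 1 alone. The authors of [6] remark that such a radius can be found by a homotopy argument, which they do not include.

### B. Relation to Earlier Proofs

The upper bound above follows the idea of [6], which is to test $K_1$ on the second plant. The simplification lies in the lower bound. In [6], that bound passes through the following steps:

1. continuity of the DARE solution, quoted from [1];
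2. a bound on $K_2-K_1$ in terms of $P_2-P_1$;
3. a bound on the resolvent of $A_2-B_2K_2$;
4. bounds on $\|P_2\|$ and $\|K_2\|$;
5. a second application of the upper bound with the problems exchanged.

Inequality (12) replaces all five. The gain $K_2$ enters our proof only to name a signal $v$, whose norm then cancels. The proof also avoids the machinery of [1]–[5]: it does not linearize the DARE, invert a Lyapunov operator, or use a fixed-point or implicit function theorem. We do not claim that (9) is tighter than the bounds of those papers, which involve different constants.

The ingredients have precedents. Prestabilization as in (6) and completion of squares are standard in $\mathcal H_2$ control [8]. Dean et al. [9, Theorem 4.1] use the small-gain quantity $\epsilon c\kappa$ to carry the optimal closed-loop response over to a nearby plant, in order to bound the suboptimality of a robust controller. Lemma 3.2 is an estimate of that kind with a free input added. The direct argument of [3, Section 4] also compares DARE solutions through trajectories of the two plants, but it relies on controllability to match them. Finally, $p_i=\min_v\|e^{(i)}\|$ is the residual norm of a linear least-squares problem. Thus (12) can be read as an elementary residual perturbation estimate, a subject studied for matrices by Wedin [10].

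## V. Conclusion

For two nearby stabilizable and detectable LQR problems with a common positive definite control weight, the bound of Newton, Balzano, and Seiler follows from one comparison of trajectories, applied to the optimal input of each plant. The nominal closed loop supplies every constant in the argument. This removes the need for a prior continuity theorem and makes the range of validity explicit.

## Appendix: Supplemental Lemma

The frequency domain enters through the following standard consequence of Parseval's identity.

**Lemma A.1.** *Let $\hat A$ be Schur and let $c$ be as in (4). If $d\in\ell_2$ and $x_{k+1}=\hat Ax_k+d_k$ for $k\ge0$, then $\|x\|\le c\,(|x_0|+\|d\|)$. Moreover, $c\ge1$.*

*Proof.* Put $w:=(x_0,d_0,d_1,\dots)$, so that $x_k=\sum_{j=0}^k\hat A^{k-j}w_j$. The kernel $(\hat A^k)_{k\ge0}$ is absolutely summable. Its transform $\sum_{k\ge0}\hat A^kz^{-k}=z(zI-\hat A)^{-1}$ has norm at most $c$ on $|z|=1$. Parseval's identity gives $\|x\|\le c\|w\|\le c\,(|x_0|+\|d\|)$. With $d=0$ and $|x_0|=1$, this yields $1\le\|x\|\le c$. ∎
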